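\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}
\def\cG{\mathcal{G}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cB{\mathcal{B}}
\def\cI{\mathcal{I}}
\def\poly{\mathrm{poly}}

\title{Limits of robust tracking in stochastic reaction networks\\ with an uncertain measurement rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briat and Khammash showed that stability and output controllability suffice for robust tracking over an interval family of unimolecular stochastic reaction networks, provided that the rate $\theta$ of the measurement reaction is known. We study how far this extends to an uncertain $\theta$, for controllers connected to the network only through the actuation and measurement reactions. We first prove a lower bound. There are arbitrarily narrow interval families of three-species networks that pass their test, but on which every ergodic controller with exact tracking and uniformly bounded stationary mean copy numbers makes the asymptotic variance of the time-averaged output unbounded. We then show that this obstruction disappears when output controllability is strengthened to minimality. For every compact family of stable minimal networks with fixed topology and positive rates, and every set-point above the basal levels, one mass-action controller achieves exact tracking with both quantities bounded, although $\theta$ and the actuation rate are unknown. This controller has exactly tuned internal rates and reactions of order at most three. For the three-species network, the two results give a necessary and sufficient condition.
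\end{abstract}

\section{Introduction}

The antithetic integral controller of Briat, Gupta and Khammash \cite{BGK} steers the mean copy number of a chosen species to $\mu/\theta$, where $\mu$ and $\theta$ are the rates of its reference and measurement reactions. Briat and Khammash \cite{BK16} proved that one linear program certifies this behavior for a whole interval family of unimolecular networks, when the set-point is large enough. The program tests Hurwitz stability and output controllability. Finer descriptions of the uncertainty were treated in \cite{BK17,BK21}.

In all these results, exactly one reaction involving a species of the controlled network must have a known rate, namely the measurement reaction. An error in $\theta$ passes directly into the set-point. The same is true of the controller in \cite{KE}, and the structural theories of perfect adaptation \cite{Aoki,GK} count the sensing rate among the parameters that define the set-point. In a deterministic model this cannot be avoided, since many molecules read by a weak sensor look the same as few molecules read by a strong one. In a stochastic model, copy numbers are integers and fluctuations reveal their absolute scale. Experimentalists use this fact to calibrate fluorescence data \cite{MEW,Rosenfeld}. It is therefore conceivable that a better controller would allow $\theta$ to be added to the uncertain parameters of \cite{BK16}.

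Our first result, Theorem \ref{th:lower}, limits any such improvement. It concerns a protein with one active and two inactive forms, whose two reactivation rates have overlapping intervals. On this family, no controller connected through the actuation and measurement reactions combines ergodicity and exact tracking with uniform bounds on the stationary mean copy numbers and on the asymptotic variance of the time-averaged output. The controller may have any size and any kinetics, and the intervals may be arbitrarily narrow. All these properties are achievable when $\theta$ is known.

Our second result, Theorem \ref{th:upper}, shows that they are also achievable for an unknown $\theta$ if the first-moment system is controllable and observable. It applies to compact families of stable unimolecular networks with positive rates and to set-points above the basal level. Every reaction involving a species of the controlled network may then have an uncertain rate. The internal rates of the controller must be exact, so there is no conflict with \cite{Aoki,GK}. For the three-form protein, a controller with the above properties exists if and only if the two reactivation intervals are disjoint (Corollary \ref{cor}).

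To our knowledge, earlier limits on molecular feedback, such as \cite{LVP,TGK}, concern fluctuations and information rates and do not address an uncertain sensor. Our lower bound uses ideas from statistics: the sequential information inequality \cite{Wolfowitz}, differentiation of expectations under a variance bound \cite{IH}, and the nonexistence of regular or unbiased estimators in singular problems \cite{vdV,LB}. The construction combines calibration by fluctuations with Hankel realization \cite{HK} and the annihilation reaction of \cite{BGK}.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prel} states the control problem. The lower bound is proved in Section \ref{sec:lower} and the controller is built in Section \ref{sec:upper}. Section \ref{sec:ex} applies the results.

\medskip
\noindent\textbf{Notations.} Unit vectors are written $e_i$, the vector of ones is $\mathbf 1$, and $|\cdot|$ is the $1$-norm. A species and its copy number share the same letter. Unlabeled reactions have rate constant $1$. The Laplace transform of $f$ is $\hat f$. The letter $K$ denotes a positive constant that may change between occurrences and does not depend on the state or on the uncertain parameters being varied.

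\section{Preliminaries}\label{sec:prel}

\subsection{Reaction networks}

The \emph{plant} is a mass-action network with species $X_1,\ldots,X_d$ and a vector $\rho$ of positive rate constants. It is \emph{unimolecular}: each reaction has at most one reactant molecule. Its first moments obey
\[
\frac{d}{dt}\E[X]=A\,\E[X]+b_0,
\]
where the characteristic matrix $A=A(\rho)$ is Metzler and $b_0=b_0(\rho)\ge0$. The actuated species is $X_1$ and the controlled species is $X_\ell$. We call the plant \emph{minimal} if $(A,e_1,e_\ell^T)$ is controllable and observable.

\subsection{Controllers}

A \emph{controller} is a finite reaction network on new species, two of which are called $U$ and $Y$. Its propensities are arbitrary functions of its own species. It is connected to the plant only by the actuation and measurement reactions
\begin{equation}\label{eq:interface}
U\xrightarrow{k}U+X_1,\qquad X_\ell\xrightarrow{\theta}X_\ell+Y .
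\end{equation}
The antithetic controller consists of $\emptyset\xrightarrow{\mu}U$ and $U+Y\xrightarrow{\eta}\emptyset$.

The parameter $p=(\rho,k,\theta)$ ranges over a compact set $\cP$ of positive vectors. The controller may depend on $\cP$ and on the set-point $r$, but not on $p$. The closed loop is a Markov chain with generator $\cL$. Its state-space is a fixed set of copy-number vectors closed under the reactions, so the controller may have conserved quantities.

\subsection{Control objectives}

\begin{assumption}\label{ass}
For all $p\in\cP$, the matrix $A$ is Hurwitz stable, the static gain $g_0:=-k\,e_\ell^TA^{-1}e_1$ is positive, and $r>r_0:=-e_\ell^TA^{-1}b_0$.
\end{assumption}

Positivity of $g_0$ is output controllability. When $A^-\le A\le A^+$ with Metzler bounds, the first two conditions are certified by the linear program of \cite{BK16}:
\begin{equation}\label{eq:lp}
v>0,\quad w\ge0,\quad w_1>0,\quad v^TA^+<0,\quad w^TA^-+e_\ell^T=0 .
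\end{equation}

For an ergodic closed loop started at a recurrent state $o$, let $\tau$ be the time of first return to $o$, and set
\begin{equation}\label{eq:sigma}
F:=\int_0^\tau(X_\ell(t)-r)\,dt,\qquad \sigma_p^2:=\frac{\E_p[F^2]}{\E_p[\tau]}\in[0,\infty].
\end{equation}
Suppose that the stationary mean of $X_\ell$ is $r$. Then $T^{-1/2}\int_0^T(X_\ell-r)\,dt$ has a centered normal limit if and only if $\sigma_p^2<\infty$, and $\sigma_p^2$ is the variance of the limit \cite{GW}. Thus $\sigma_p^2$ does not depend on $o$. It measures how long a single cell must be observed before its time average is close to $r$. We consider the following properties.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{itemize}
\item[\textbf{P1.}] For all $p\in\cP$, the closed loop is nonexplosive and ergodic, with stationary law $\pi_p$.
\item[\textbf{P2.}] For all $p\in\cP$, we have $\E[X_\ell(t)]\to\pi_p(X_\ell)=r$.
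\item[\textbf{P3.}] For all $p\in\cP$, the matrix $\E[X(t)X(t)^T]$ is bounded and tends to its stationary value.
\item[\textbf{P4.}] The stationary means of all closed-loop species are bounded over $\cP$.
\item[\textbf{P5.}] The variance $\sigma_p^2$ is bounded over $\cP$.
\end{itemize}}}
\medskip

Properties \textbf{P1}--\textbf{P3} are those of \cite{BK16}. The last two require that the load and the noise do not diverge inside the family. Whenever the antithetic controller satisfies \textbf{P1} and \textbf{P2}, it has $\sigma_p^2=2r/\theta$. Indeed, the martingale part of $U-Y$ equals $\theta F$ at time $\tau$ and has variance $2\theta r\,\E_p[\tau]$.

\section{A lower bound for all controllers}\label{sec:lower}

\subsection{Preliminaries}

Consider the plant
\begin{equation}\label{eq:plant}
X_1\xrightarrow{\gamma}\emptyset,\quad X_1\xrightarrow{\kappa}X_2,\quad X_2\xrightarrow{\beta}X_3,\quad X_2\xrightarrow{a_2}X_1,\quad X_3\xrightarrow{a_3}X_1,
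\end{equation}
with $\ell=1$. Here $X_1$ is an active protein and $X_2,X_3$ are inactive forms. Every molecule is eventually degraded and $b_0=0$, so Assumption \ref{ass} holds for all positive rates and all $r>0$. A \emph{box} is a set $\cP$ in which $\gamma,\kappa,\beta,a_2,a_3,\theta$ range independently over compact intervals of positive length, and $k$ ranges over a compact interval that may be a single point.

A \emph{gap} of a molecule starts at its birth or at one of its measurement events. It ends at its next measurement event or at its degradation. Let $c:=\theta+\gamma$. Gaps start and end in the form $X_1$, so their lengths are independent with a common density $f$. Each gap ends in a measurement with probability $\theta/c$, independently of its length. Conditioning on the first jump gives
\begin{equation}\label{eq:gap}
\hat f(s)=\frac{c}{c+\psi(s)},\qquad
\psi(s):=s+\frac{\kappa s(s+a_3+\beta)}{(s+a_3)(s+a_2+\beta)} .
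\end{equation}
We will regard a cycle of the closed loop as a statistical experiment that observes a random number of gaps. The next lemma allows us to differentiate its law.

\begin{lemma}\label{lem:dqm}
Let $f_\varepsilon$, $0\le\varepsilon\le\varepsilon_0$, be positive probability densities and let $f=f_0$. Under $\Prob_\varepsilon$, let $T_1,T_2,\ldots$ be independent with density $f_\varepsilon$, and independent of a random element $\zeta$ whose law does not depend on $\varepsilon$. Let $n$ be a stopping time of $\mathcal F_j=\sigma(\zeta,T_1,\ldots,T_j)$ with $\sup_\varepsilon\E_\varepsilon[n]<\infty$. Assume that, as $\varepsilon\downarrow0$,
\[
\varepsilon^{-1}\big(\sqrt{f_\varepsilon/f}-1\big)\to\varphi/2
\]
pointwise and in $L^2(f\,dt)$, where $\int\varphi f=0$. Then $L_\varepsilon:=\prod_{i\le n}\sqrt{f_\varepsilon(T_i)/f(T_i)}$ satisfies
\[
\frac{L_\varepsilon-1}{\varepsilon}\to\frac12\sum_{i\le n}\varphi(T_i)\quad\text{in }L^2(\Prob_0).
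\]
\end{lemma}

\begin{proof}
The convergence holds almost surely, so it suffices to prove that the norms converge. By Wald's identity, the squared norm of the limit is $\frac14\E_0[n]\int\varphi^2f$.

Let $L^{(j)}$ be the product of the first $j$ factors and let $\varrho=\int\sqrt{f_\varepsilon f}$. Since $\{n>j\}\in\mathcal F_j$, telescoping gives
\[
1-\E_0[L^{(n\wedge m)}]=(1-\varrho)\sum_{j<m}\E_0[L^{(j)};n>j].
\]
The variables $L^{(n\wedge m)}$ and $L_\varepsilon$ have unit norm in $L^2(\Prob_0)$. We may therefore let $m\to\infty$, and we obtain
\[
\E_0[(L_\varepsilon-1)^2]=2(1-\varrho)\sum_{j\ge0}\E_0[L^{(j)};n>j].
\]
Here $2(1-\varrho)/\varepsilon^2\to\frac14\int\varphi^2f$, and the $j$th term tends to $\Prob_0(n>j)$. That term is at most $\sqrt{\Prob_0(n>j)\Prob_\varepsilon(n>j)}$. Hence the sum over $j\ge m$ is at most
\[
\Big(\E_\varepsilon[n]\sum_{j\ge m}\Prob_0(n>j)\Big)^{1/2},
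\]
which tends to zero as $m\to\infty$, uniformly in $\varepsilon$. The whole sum thus tends to $\E_0[n]$.
\end{proof}

\subsection{Main result}

When $a_2=a_3$, the rate $\beta$ disappears from \eqref{eq:gap}. One closed-loop law must then tolerate a different perturbation for each value of $\beta$. We show that linear combinations of these perturbations imitate a change of the measurement rate.

\begin{theorem}\label{th:lower}
Let $\cP$ be a box for the plant \eqref{eq:plant} in which the intervals of $a_2$ and $a_3$ intersect, and let $r>0$. Then every controller that satisfies \textbf{P1}, \textbf{P2} and \textbf{P4} has
\[
\sup_{p\in\cP}\sigma_p^2=\infty .
\]
\end{theorem}

\begin{proof}
Suppose that \textbf{P5} also holds. Fix $k$ throughout.

\emph{Step 1: cycles have bounded mean length.} The transition graph does not depend on $p$, so neither does its unique closed class. All plant molecules can be degraded, so this class contains a state $o$ with $X=0$. The exit rate $q_o$ of $o$ does not depend on $(\rho,\theta)$, and it is positive because $r>0$. We have $\E_p[\tau]=1/(q_o\pi_p(o))$.

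By \textbf{P4}, the laws $\pi_p$ are tight. If $p_j\to p$, every limit point of $\pi_{p_j}$ solves the balance equations at $p$, since each equation has finitely many terms. By nonexplosion it is stationary, and hence equals $\pi_p$. Thus $\pi_p(o)$ is continuous and positive on a compact set, and $\E_p[\tau]\le K$.

\emph{Step 2: tracking as an unbiasedness identity.} Let $n$ be the number of gaps that start before $\tau$. They have all ended by time $\tau$, and gaps end with intensity $cX_1$. Hence $n-c\int_0^\tau X_1\,dt$ has mean zero and variance $cr\,\E_p[\tau]$. Put
\[
\Delta_p:=n-cr\tau=\Big(n-c\int_0^\tau X_1\,dt\Big)+cF .
\]
By \textbf{P2}, \textbf{P5} and Step 1,
\begin{equation}\label{eq:unbiased}
\E_p[\Delta_p]=0,\qquad \E_p[\Delta_p^2]\le K,\qquad \E_p[n]\le K .
\end{equation}

Construct the cycle by drawing the gap lengths $T_1,T_2,\ldots$ in the order in which the gaps start. Let $\zeta$ contain the types of the gap endings and the Poisson processes that drive the controller and actuation reactions. Given $\zeta,T_1,\ldots,T_j$, we know the controller state and the number of plant molecules until the cycle ends or gap $j+1$ starts. Thus $n$ is a stopping time and $\tau$ is $\mathcal F_n$-measurable. As functions of $(\zeta,T_1,T_2,\ldots)$, they do not depend on $p$. We will only vary $p$ with $\theta/c$ fixed, so the law of $\zeta$ is fixed too.

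\emph{Step 3: differentiation.} Choose a base point with $a_2=a_3=a$, with $\gamma,\kappa,\theta$ interior to their intervals, and with any admissible $\beta$. There
\[
\hat f(s)=\frac{c(s+a)}{(s+c)(s+a)+\kappa s}.
\]
The denominator has one root $-\lambda$ in $(-a,0)$ and one below $-a$, and both residues are positive. Hence
\begin{equation}\label{eq:tail}
e^{-\lambda t}/K\le f(t)\le Ke^{-\lambda t}.
\end{equation}
Write $\E_0$ and $\Delta_0$ for the quantities at the base point. Let $\mathcal H$ be the Hilbert space of functions $h\in L^2((0,\infty),dt/f)$ with $\int h=0$, and define
\[
\Lambda(h):=\E_0\Big[\Delta_0\sum_{i\le n}\frac{h(T_i)}{f(T_i)}\Big].
\]
By Wald's identity and \eqref{eq:unbiased}, $\Lambda$ is a bounded linear functional on $\mathcal H$. \emph{It does not depend on $\beta$}, because $f$ does not.

Let $p_\varepsilon$, $\varepsilon\ge0$, be a line segment in $\cP$ that starts at the base point and keeps $k$ and $\theta/c$ fixed. Dots denote derivatives at $\varepsilon=0$. The gap density is $f_\varepsilon(t)=c_\varepsilon e_1^T\exp(B_\varepsilon t)e_1$, where $B=A-\theta e_1e_1^T$. The eigenvalues of $B_0$ are the two roots above and $-a-\beta$, so the largest is $-\lambda$. For small $\varepsilon$, it follows that $|f_\varepsilon-f|\le K\varepsilon e^{-3\lambda t/4}$, and therefore
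\[
\big|\sqrt{f_\varepsilon/f}-1\big|\le|f_\varepsilon-f|/f\le K\varepsilon e^{\lambda t/4}.
\]
By \eqref{eq:tail} and dominated convergence, $\dot f\in\mathcal H$ and Lemma \ref{lem:dqm} applies with $\varphi=\dot f/f$.

The likelihood ratio on $\mathcal F_n$ is $L_\varepsilon^2$. Writing $\Delta_\varepsilon=\Delta_{p_\varepsilon}$, we get from \eqref{eq:unbiased} that
\[
0=\E_0[L_\varepsilon^2\Delta_\varepsilon-\Delta_0]
=\E_0[(L_\varepsilon-1)(L_\varepsilon\Delta_\varepsilon+\Delta_0)]-\varepsilon\dot c\,r\,\E_0[L_\varepsilon\tau].
\]
The variables $L_\varepsilon\Delta_\varepsilon$ and $L_\varepsilon\sqrt\tau$ are bounded in $L^2(\Prob_0)$ and converge almost surely to $\Delta_0$ and $\sqrt\tau$. They therefore converge weakly. Dividing by $\varepsilon$ and using Lemma \ref{lem:dqm} yields
\begin{equation}\label{eq:score}
\Lambda(\dot f)=\dot c\,r\,\E_0[\tau].
\end{equation}

\emph{Step 4: three directions.} Let $g=(f*f)'$, extended by zero to negative times. Then $g\in\mathcal H$ and $\hat g=s\hat f^2$. By \eqref{eq:tail}, the map $u\mapsto g(\cdot-u)$ is continuous from $[0,\infty)$ to $\mathcal H$, with norm at most $Ke^{\lambda u/2}$. For $b>\lambda/2$ we can thus define
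\[
g_b:=\int_0^\infty e^{-bu}g(\cdot-u)\,du\in\mathcal H,\qquad \hat g_b=\frac{s\hat f^2}{s+b}.
\]
By \eqref{eq:gap}, the transform of $\dot f$ is $\hat f^2(\dot c\,\psi/c-\dot\psi)/c$. We apply \eqref{eq:score} three times.
\begin{itemize}
\item Varying $\kappa$ gives $\dot f=-g_a/c$. Hence $\Lambda(g_a)=0$.
\item At the base point,
\[
\frac{\partial\psi}{\partial a_2}=-\frac{\kappa}{\beta}\Big(\frac{s}{s+a}-\frac{s}{s+a+\beta}\Big).
\]
The rate $a_2$ can move in at least one direction within its interval. Hence $\Lambda(g_{a+\beta})=\Lambda(g_a)=0$.
\item Scaling $\theta$ and $\gamma$ together, with $\dot c=1$, gives $\dot f=(g+\kappa g_a)/c^2$. Hence $\Lambda(g)=c^2r\,\E_0[\tau]>0$.
\end{itemize}
The second conclusion holds, with the same $\Lambda$, for every $\beta$ in an interval. Now $b\mapsto\Lambda(g_b)$ is the Laplace transform of the continuous function $u\mapsto\Lambda(g(\cdot-u))$. This transform is analytic and vanishes on an interval, so the function is identically zero. Taking $u=0$ gives $\Lambda(g)=0$, which contradicts the third conclusion.
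\end{proof}

\section{Robust tracking for minimal networks}\label{sec:upper}

We now construct a controller for minimal plants. It repeatedly runs short experiments whose outcomes combine into unbiased estimates of two numbers $P$ and $Q$ with $P=\theta Q$. It weights reference events by the first estimate and measurement events by the second. The integrated error then has drift proportional to $Pr-Q\theta X_\ell=P(r-X_\ell)$.

\subsection{Preliminaries}

Let $\cG$ be the generator of the network on $\bar X=(U,X,Y)$ formed by the plant, the reactions \eqref{eq:interface}, and
\[
\emptyset\to U,\qquad U\to\emptyset,\qquad Y\to\emptyset .
\]
Its characteristic matrix $\bar A$ is block triangular with diagonal blocks $-1$, $A$, $-1$. The operator $\cG$ preserves the polynomials in $\bar X$ of degree at most $m$, and it acts on leading terms as $(\bar A\bar X)^T\nabla$. Its eigenvalues on this space are therefore the sums of at most $m$ eigenvalues of $\bar A$, with repetitions allowed. Under Assumption \ref{ass}, the operator $R:=(1-\cG)^{-1}$ is thus defined on all polynomials, and $R1=1$.

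Let $E$ be the shift $U\mapsto U+1$, and let $Y$ also denote multiplication by $Y$. Define three \emph{letters}
\[
\mathsf W=R,\qquad \mathsf D=RE,\qquad \mathsf S=RYR,
\]
which will correspond to waiting, dosing and sampling. A \emph{word} $\omega$ is a product of $|\omega|\ge0$ letters. Let $\cE_0$ be the set of finite sums $\sum a_\omega\,\omega1$ with real coefficients $a_\omega$ independent of $p$. Its elements are polynomials in $\bar X$ whose coefficients are continuous in $p$. Let $\cM_0$ consist of the elements that do not depend on $\bar X$.

\begin{lemma}\label{lem:cal}
Let Assumption \ref{ass} hold and let the plant be minimal for all $p\in\cP$. Then there are $P,Q\in\cM_0$, both positive on $\cP$, such that $P=\theta Q$.
\end{lemma}

\begin{proof}
Letters commute with multiplication by functions of $p$. If $Q\in\cM_0$ and $f=\sum a_\omega\,\omega1$, it follows that $Qf=\sum a_\omega\,\omega Q\in\cE_0$. Let $\cE$ be the set of quotients $f/Q$ with $f\in\cE_0$ and with $Q\in\cM_0$ positive on $\cP$. Let $\cM$ consist of the quotients that do not depend on $\bar X$. Then $\cM$ is an algebra, and $\cE$ is an $\cM$-module preserved by the letters.

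The algebra $\cM$ contains the inverse of each nowhere vanishing element, since $Q/f=Qf/f^2$. By Cramer's rule, a square linear system with entries in $\cM$ that is invertible throughout $\cP$ has its solution in $\cM$. We must show that $\theta\in\cM$.

For an affine $f\in\cE$ and $j\ge0$, we have
\begin{equation}\label{eq:bracket}
\langle f\rangle_j:=(\mathsf D-\mathsf W)\mathsf W^jf=\nabla f^T(I-\bar A)^{-j}e_U\in\cM .
\end{equation}

\emph{Step 1: the characteristic polynomial.} Applying \eqref{eq:bracket} to $f=\mathsf S1=RY$ shows that $\cM$ contains all Taylor coefficients at $s=1$ of
\[
e_Y^T(sI-\bar A)^{-1}e_U=\frac{k\theta}{(s+1)^2}\,e_\ell^T(sI-A)^{-1}e_1 .
\]
Multiplying by $(s+1)^2$, we find that $h_j:=k\theta\,e_\ell^TB^je_1\in\cM$ for $j\ge1$, where $B=(I-A)^{-1}$. By minimality, the Hankel matrix $[h_{i+j-1}]_{i,j=1}^d$ is invertible throughout $\cP$. The Cayley--Hamilton recurrence for $(h_j)$ is a linear system with this matrix, so the coefficients of $\det(sI-B)$ belong to $\cM$. So do those of
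\[
\det(sI-A)=\det(I+(s-1)B)/\det B .
\]

\emph{Step 2: operators that preserve $\cE$.} Consider $1-\cG$ on the polynomials of degree at most $m$. The coefficients of its characteristic polynomial are symmetric polynomials in the eigenvalues of $A$, so they lie in $\cM$ by Step 1. Multiplying the Cayley--Hamilton identity by a power of $R$ expresses $1-\cG$ as a polynomial in $R=\mathsf W$ with coefficients in $\cM$. Since $m$ is arbitrary, $\cG$ preserves $\cE$. Hence so does the operator $Y=(1-\cG)\mathsf S(1-\cG)$.

Put $y=\theta X_\ell$. The only reactions that change $Y$ are measurement and decay, so the commutators satisfy
\[
\tfrac12\big([\cG,Y]+[[\cG,Y],Y]\big)f=y\,f(\cdot+e_Y).
\]
Consequently, the set of elements of $\cE$ that do not depend on $Y$ is preserved by $\cG$ and by multiplication by $y$.

\emph{Step 3: the jumps of $y$.} Let $\lambda_i$ be the total propensity of the reactions that change $X_\ell$ by $i\ne0$. By Step 2, for $j\ge1$ the affine function
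\[
\Gamma_j:=\sum_{m=0}^j\binom jm(-y)^{j-m}\cG y^m=\sum_i(i\theta)^j\lambda_i
\]
belongs to $\cE$. Let $\cI=\{i:\nabla\lambda_i\ne0\}$. Since the network is unimolecular, $\cI\subset\{-1,1,2,\ldots\}$. The set $\cI$ contains $-1$ because $A_{\ell\ell}<0$. By controllability, every species is reachable from $U$ in the graph of $\bar A$. Hence $\cI$ contains a positive integer, and $(I-\bar A)^{-1}e_U>0$. Therefore
\[
m_j:=\langle\Gamma_j\rangle_1=\sum_{i\in\cI}q_i(i\theta)^j\in\cM,\qquad\text{with all }q_i>0 .
\]
The Hankel matrix $[m_{i+j-1}]_{i,j=1}^{|\cI|}$ is invertible by its Vandermonde factorization. The sequence $(m_j)$ obeys the recurrence with characteristic polynomial $\prod_{i\in\cI}(s-i\theta)$, whose coefficients thus belong to $\cM$. In particular, $\theta\sum_{i\in\cI}i\in\cM$. This proves $\theta\in\cM$ unless $\cI=\{-1,1\}$.

In that case, write $\lambda_{-1}=\gamma_\ell X_\ell$. Then $\nabla\Gamma_2=\theta\nabla\Gamma_1+2\theta\gamma_\ell\nabla y$, and so
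\begin{equation}\label{eq:two}
\langle\Gamma_2\rangle_j=\theta\,\langle\Gamma_1\rangle_j+2\theta\gamma_\ell\,\langle y\rangle_j,\qquad j=0,\ldots,d .
\end{equation}
The gradients of $\Gamma_1$ and $y$ have no $Y$-component. They are linearly independent, because some species other than $X_\ell$ produces $X_\ell$. By controllability, the $(U,X)$-parts of the vectors $(I-\bar A)^{-j}e_U$, $0\le j\le d$, span $\mathbb R^{d+1}$. Thus \eqref{eq:two} is a system of rank two for $(\theta,2\theta\gamma_\ell)$ at every $p$. Its normal equations give $\theta\in\cM$.
\end{proof}

\subsection{The controller}

Let Assumption \ref{ass} hold, and let $P,Q\in\cM_0$ be positive with $P=\theta Q$. Write
\[
P=\sum_{\omega\in\Omega_1}a_\omega\,\omega1,\qquad -Q=\sum_{\omega\in\Omega_2}a_\omega\,\omega1,
\]
where all $a_\omega\ne0$ and the finite lists $\Omega_1,\Omega_2$ are treated as disjoint. Let $m(\omega)$ be the number of letters $\mathsf S$ in $\omega$.

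Besides $U$ and $Y$, the controller has an antithetic pair $Z_1,Z_2$, buffers $J_1,J_2,N_1,N_2$, and memories $M_{\omega,0},\ldots,M_{\omega,m(\omega)}$ for each word. It has one \emph{switch} molecule, with forms $G_0$ and $G_1$. It also has one \emph{clock} molecule, which leaves its rest form $C_*$ to perform a \emph{run}
\[
C_*\xrightarrow{\nu}C_{\omega,\varsigma,0}\to C_{\omega,\varsigma,1}\to\cdots\to C_{\omega,\varsigma,|\omega|+1}\to C_*
\]
for any $\omega\in\Omega_1\cup\Omega_2$ and $\varsigma=\pm1$. If the $j$th letter of $\omega$, counted from the left, is $\mathsf D$, then the reaction leaving $C_{\omega,\varsigma,j}$ also releases one $U$. The other reactions are listed in Table \ref{tab}. All have mass-action kinetics and order at most three. Runs with $\varsigma=-1$ are blanks. They cancel, in expectation, the effect of memory molecules left over from earlier runs.

\begin{table}[h]
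\centering
\caption{Reactions of the controller, with the clock form that catalyzes them.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Catalyst & Reactions\\
\hline\hline
none & $U\to\emptyset$,\quad $\emptyset\xrightarrow{r}J_1$,\quad $Y\to J_2$,\quad $Z_1+Z_2\to\emptyset$\\
none & $G_0+Z_1\to G_1+Z_1$,\quad $G_1+Z_2\to G_0+Z_2$\\
$C_*$ & $G_1\xrightarrow{\bar u}G_1+U$,\quad $J_i\to N_i$,\quad $N_i\to\emptyset$,\quad $M_{\omega,n}\to\emptyset$\\
every $C_{\omega,\varsigma,j}$ & $\emptyset\to U$\\
$C_{\omega,+1,0}$, $\omega\in\Omega_i$ & $N_i\to N_i+M_{\omega,0}$\\
$C_{\omega,\varsigma,j}$, letter $j$ is the $n$th $\mathsf S$ & $Y+M_{\omega,n-1}\to Y+M_{\omega,n-1}+M_{\omega,n}$\\
$C_{\omega,\varsigma,|\omega|+1}$, $\varsigma a_\omega>0$ & $M_{\omega,m(\omega)}\xrightarrow{|a_\omega|}M_{\omega,m(\omega)}+Z_1$\\
$C_{\omega,\varsigma,|\omega|+1}$, $\varsigma a_\omega<0$ & $M_{\omega,m(\omega)}\xrightarrow{|a_\omega|}M_{\omega,m(\omega)}+Z_2$\\
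\hline
\end{tabular}
\end{table}

It remains to choose $\bar u$ and $\nu$. By compactness, there are $\alpha,\bar u>0$ such that
\begin{equation}\label{eq:margin}
r-r_0\ge\alpha\quad\text{and}\quad r-r_0-g_0\bar u\le-\alpha\qquad\text{on }\cP .
\end{equation}
The total production rate $u$ of $U$ equals $\bar uG_1$ at rest, and $1$ or $2$ during a run. Put $\delta:=r-r_0-g_0u$, and let $\bar\delta\ge\alpha$ bound $|\delta|$ over all states and parameters. Let $\phi$ be the number of remaining phases: $\phi=0$ at rest and $\phi=|\omega|+2-j$ in $C_{\omega,\varsigma,j}$. Choose $\nu>0$ with $\nu\sum_{\omega,\varsigma}(|\omega|+2)\le\alpha/(4\bar\delta)$. Then
\begin{equation}\label{eq:clock}
\cL\phi\le\alpha/(4\bar\delta)\le1/4\ \text{ at rest},\qquad \cL\phi=-1\ \text{ during a run}.
\end{equation}

Let $\xi$ collect $\bar X$, the buffers and the memories. We write $\poly$ for any function whose absolute value is at most $K(1+|\xi|)^K$.

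\begin{lemma}\label{lem:int}
For each $p\in\cP$ there is a function $H=Z_1-Z_2+\poly$, whose last term depends only on the clock and $\xi$, such that
\begin{equation}\label{eq:H}
\cL H=\nu P\,(r-X_\ell).
\end{equation}
\end{lemma}

\begin{proof}
Fix a run $(\omega,\varsigma)$ with $\omega\in\Omega_i$, and write $M_n=M_{\omega,n}$. Within each phase, $\bar X$ evolves with generator $\cG$ and $N_i$ is constant. On functions affine in the memories, the memory reaction of phase $j$ has generator $\cB_j$, where
\begin{itemize}
\item $\cB_0=N_i\,\partial/\partial M_0$ if $\varsigma=+1$,
\item $\cB_j=YM_{n-1}\,\partial/\partial M_n$ if letter $j$ is the $n$th $\mathsf S$,
\item $\cB_j=0$ otherwise.
\end{itemize}
On such functions $\cB_jR\cB_j=0$. Let $E_j=E$ if letter $j$ is $\mathsf D$, and let $E_j$ be the identity otherwise. Define
\[
f_{|\omega|+1}=M_{m(\omega)},\qquad f_j=(R+R\cB_jR)E_jf_{j+1}\quad(0\le j\le|\omega|).
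\]
Then $(1-\cG-\cB_j)f_j=E_jf_{j+1}$. Let $h=\varsigma a_\omega f_j$ when the clock is in $C_{\omega,\varsigma,j}$, and let $h=0$ at rest. Put $z=Z_1-Z_2$.

In the phases $j\le|\omega|$ we have $\cL h=\cL z=0$. In the last phase, $\cL z=\varsigma a_\omega M_{m(\omega)}=-\cL h$. Hence $\cL(z+h)=0$ during every run.

The function $f_1$ does not depend on $\varsigma$. To pass from $M_{m(\omega)}$ to $M_0$ in the recursion, the term $R\cB_jR$ must be used at each letter $\mathsf S$. The coefficient of $M_0$ in $f_1$ is therefore $\omega1$. It follows that the two functions $f_0$, for $\varsigma=+1$ and $\varsigma=-1$, differ by $N_iR^2\omega1$. At rest, this gives
\[
\cL(z+h)=\nu\sum_{i=1}^2N_iR^2\sum_{\omega\in\Omega_i}a_\omega\,\omega1=\nu(PN_1-QN_2).
\]
Finally, $\cL(J_1+N_1)=r-C_*N_1$ and $\cL(Y+J_2+N_2)=\theta X_\ell-C_*N_2$. Since $Q\theta=P$, the function
\[
H=z+h+\nu P(J_1+N_1)-\nu Q(Y+J_2+N_2)
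\]
satisfies \eqref{eq:H}. Its coefficients are continuous in $p$, and hence bounded on $\cP$.
\end{proof}

\begin{lemma}\label{lem:mom}
For each integer $q\ge1$ and each $p\in\cP$, there is a function $\Phi\ge|\xi|^q$ of the clock and $\xi$ such that $\cL\Phi\le K-\Phi/K$, where $K$ depends on $q$ but not on $p$.
\end{lemma}

\begin{proof}
Let $v^T=-\mathbf 1^T\bar A^{-1}>0$. Since $u$ is bounded, $\cL(v^T\bar X)\le K-|\bar X|$. The jumps of $v^T\bar X$ are bounded and have total rate at most $K(1+|\bar X|)$. Hence $\cL(v^T\bar X)^q\le K-(v^T\bar X)^q/K$. This proves the claim, for all $q$, with $\bar X$ in place of $\xi$.

Add the other components one at a time, in the order $J_i$, $N_i$, $M_{\omega,0}$, $M_{\omega,1},\ldots$. Each new component $x$ decreases by one at rate $C_*x$. It increases by one at a rate $\lambda$ that is bounded by a polynomial in the earlier components. By \eqref{eq:clock} and Young's inequality,
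\[
\cL\big[(1+\phi)x^q\big]\le-\tfrac34x^q+K\lambda(1+x)^{q-1}\le-\tfrac12x^q+K(1+\lambda)^q .
\]
To absorb the last term, add a large multiple of the function already constructed for the earlier components, taken with a large enough exponent. Multiplying by a constant completes the induction.
\end{proof}

\subsection{Main result}

\begin{theorem}\label{th:upper}
Consider a unimolecular plant, a compact set $\cP$ of positive parameters and a set-point $r$ that satisfy Assumption \ref{ass}. Suppose that one of the following statements holds:
\begin{itemize}
\item[(a)] the rate $\theta$ is constant on $\cP$;
\item[(b)] the plant is minimal for all $p\in\cP$.
\end{itemize}
Then there is a mass-action controller, with reactions of order at most three, that satisfies \textbf{P1}--\textbf{P5}.
\end{theorem}

\begin{proof}
In case (a), take $P=\theta$ and $Q=1$, using the empty word. In case (b), take $P$ and $Q$ from Lemma \ref{lem:cal}. Consider the controller constructed above.

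\emph{Step 1: a state reachable from everywhere.} From any state, the following sequence of reactions is possible. Bring the clock to rest and create one $N_1$. Start a run $(\omega,+1)$ with $\omega\in\Omega_1$. In phase $0$, create $M_{\omega,0}$ and $U$, and then create $Y$, which is possible because $g_0>0$. Create the remaining memories of $\omega$ in the sampling phases. While $M_{\omega,m(\omega)}$ is present, the runs $(\omega,\pm1)$ can produce any numbers of $Z_1$ and $Z_2$. Make $Z_1=Z_2\ge1$, set the switch to $G_0$, annihilate all pairs, and return to rest.

All other molecules can now be removed. For the plant, this holds because without inflow it is a subcritical branching process. Thus the state containing only $C_*$ and $G_0$ is reachable from every state.

\emph{Step 2: a drift inequality.} Choose $w$ such that $w^T\bar A\bar X=-X_\ell$. Then $\cL(w^T\bar X)=-X_\ell+r_0+g_0u$. By Lemma \ref{lem:int}, the function $\tilde H=H-\nu P\,w^T\bar X$ satisfies $\cL\tilde H=\nu P\delta$. Annihilation and switching change neither $H$ nor $\tilde H$. Every other reaction has propensity $\poly$ and changes them by $\poly$. Hence
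\begin{equation}\label{eq:sq}
\cL\frac{\tilde H^2}{2\nu P}=(Z_1-Z_2)\,\delta+\poly .
\end{equation}
Put $S=Z_1+Z_2$ and $Z_*=G_0Z_1+G_1Z_2$. By \eqref{eq:margin},
\[
(Z_1-Z_2)\,\delta\le
\begin{cases}
-\alpha S+2\bar\delta Z_* & \text{at rest},\\
\bar\delta S & \text{during a run}.
\end{cases}
\]
Switching contributes $Z_1Z_2-Z_*^2$ to $\cL Z_*$. Annihilation decreases $Z_*$ and contributes $-2Z_1Z_2$ to $\cL S$. Therefore
\[
\cL(Z_*+S)\le-Z_*^2+\poly,\qquad \cL(\phi S)\le S\,\cL\phi+\poly .
\]
Let $V_0=\tilde H^2/(2\nu P)+2\bar\delta\phi S+Z_*+S$. These bounds, together with \eqref{eq:clock}, \eqref{eq:sq} and $2\bar\delta Z_*-Z_*^2\le\bar\delta^2$, give $\cL V_0\le-\alpha S/2+\poly$ in every state. Take $\Phi$ from Lemma \ref{lem:mom} with any sufficiently large $q$. Then $V=V_0+\Phi$ is nonnegative, has finite sublevel sets, and satisfies
\[
\cL V\le K-(S+|\xi|^q)/K .
\]
By the Foster--Lyapunov criterion \cite{MT}, this inequality and Step 1 imply that the chain is nonexplosive and ergodic, with $\pi_p(S+|\xi|^q)\le K$. This proves \textbf{P1} and \textbf{P4}. Lemma \ref{lem:mom} also bounds every moment of $\xi(t)$ uniformly in time. All moments of $X(t)$ therefore converge to their stationary values, which proves \textbf{P3}.

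\emph{Step 3: tracking and noise.} Start at a recurrent state. By \eqref{eq:H}, the process
\[
H(t\wedge\tau)-H(0)+\nu P\int_0^{t\wedge\tau}(X_\ell-r)\,dt'
\]
is a local martingale. Its predictable quadratic variation grows at a rate $\Gamma=\poly$, so its total expectation is $\E_p[\tau]\,\pi_p(\Gamma)\le K\,\E_p[\tau]$. The process is thus a martingale bounded in $L^2$. Since $H(\tau)=H(0)$, its terminal value is $\nu PF$. Hence $\E_p[F]=0$, which means $\pi_p(X_\ell)=r$ and proves \textbf{P2}. Moreover, $\sigma_p^2=\pi_p(\Gamma)/(\nu P)^2\le K$, which is \textbf{P5}.
\end{proof}

\section{Examples}\label{sec:ex}

\noindent\textbf{Scenario 1.} Consider a cascade with arbitrary backward edges. This means that $\ell=d$, that $A_{j+1,j}>0$ for $j<d$, and that $A_{ij}=0$ for $i>j+1$. Its transfer function has relative degree $d$, so the plant is minimal for all rates. Gene expression has this form, as does the unimolecular version of the switch studied in \cite{BK16}. For such plants, Theorem \ref{th:upper} allows uncertain $k$ and $\theta$ under Assumption \ref{ass} alone.

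The noise is essential here. In the rate equation $\dot x=Ax+ke_1u$, with $x(0)=0$ and measurement $\theta x_\ell$, replace $(k,\theta)$ by $(mk,\theta/m)$ with $m\ne1$. The map from input to measurement is unchanged, while the state is multiplied by $m$. Any causal controller that achieves $x_\ell\to r$ for the first pair therefore gives $x_\ell\to mr$ for the second.

\medskip
\noindent\textbf{Scenario 2.} For the plant \eqref{eq:plant}, the two theorems match.

\begin{corollary}\label{cor}
Let $\cP$ be a box for the plant \eqref{eq:plant} and let $r>0$. The following are equivalent:
\begin{itemize}
\item[(a)] some controller satisfies \textbf{P1}--\textbf{P5};
\item[(b)] some mass-action controller with reactions of order at most three satisfies \textbf{P1}--\textbf{P5};
\item[(c)] the plant is minimal for all $p\in\cP$;
\item[(d)] the intervals of $a_2$ and $a_3$ are disjoint.
\end{itemize}
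\end{corollary}

\begin{proof}
The transfer function of the plant is
\[
\frac1{\gamma+\psi(s)}=\frac{(s+a_3)(s+a_2+\beta)}{(s+\gamma)(s+a_3)(s+a_2+\beta)+\kappa s(s+a_3+\beta)} .
\]
A cancellation occurs if and only if $a_2=a_3$, so (c) and (d) are equivalent. Theorem \ref{th:upper} shows that (c) implies (b), and (b) implies (a). Theorem \ref{th:lower} shows that (a) implies (d).
\end{proof}

For instance, let all five plant rates lie in $[0.95,1.05]$. Then
\[
A^+=\begin{bmatrix}-1.9&1.05&1.05\\ 1.05&-1.9&0\\ 0&1.05&-0.95\end{bmatrix},
\]
and \eqref{eq:lp} is solved by $v=(3,4,4)$ and $w^T=-e_1^T(A^-)^{-1}$. This family and all its sub-boxes pass the test of \cite{BK16}. If $\theta$ is known, \textbf{P1}--\textbf{P5} are achievable by Theorem \ref{th:upper}(a). If $\theta$ lies in an interval of positive length, they are not achievable on any box around the point where all five rates equal $1$, however small.

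\section{Conclusion}

Stability and output controllability suffice for \textbf{P1}--\textbf{P5} at set-points above the basal level when the measurement rate is known. They do not suffice when it is uncertain, whatever the controller connected through \eqref{eq:interface}. Minimality is a sufficient replacement for output controllability, and it is the exact condition for boxes of the plant \eqref{eq:plant}. We do not claim that it is necessary for every plant.

Two questions remain. The lower bound uses the uniform requirements \textbf{P4} and \textbf{P5}, and we have not decided whether \textbf{P1}--\textbf{P3} alone can be achieved on the families of Theorem \ref{th:lower}. Also, the controller of Section \ref{sec:upper} is large and needs exact internal rates. It would be useful to know how small such a controller can be for gene expression.

\end{document}
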